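# A short convergence proof for a Fischer–Burmeister Newton method for second-order cone constrained variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Sun and Zhang for a modified Newton method applied to second-order cone constrained variational inequalities with a $C^1$ mapping and $C^2$ constraints. The proof rests on the fact that $(a,b)\mapsto\sqrt{a^2+b^2}$ preserves norms and is nonexpansive. No generalized Jacobian is computed. Every accumulation point of the method is stationary for the merit function. Suppose that, at one such point, all constraint gradients are linearly independent and the Jacobian of the Lagrangian is positive definite on the null space of the equality constraint gradients. Then, under the original restrictions on the parameters, the whole sequence converges Q-superlinearly to a Karush–Kuhn–Tucker triple. The strict complementarity assumption of the original theorem is not needed.

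*Keywords:* Second-order cone; Variational inequality; Fischer–Burmeister function; Nonexpansive mapping; Modified Newton method

## 1. Introduction

The Fischer–Burmeister (FB) function turns complementarity conditions into equations, and it underlies many Newton-type methods for variational inequalities, see [1]. Its extension to the second-order cone was studied by Fukushima, Luo and Tseng [2]. Sun and Zhang [3] used it to construct a modified Newton method for second-order cone constrained variational inequality (SOCCVI) problems. Their main result [3, Theorem 4.1] gives global convergence and, under regularity conditions that include strict complementarity, a superlinear rate.

That analysis draws on four separate results about the FB operator: matrix inequalities from [2], the smoothness of its squared norm, due to Chen and Tseng [4], its semismoothness, proved by D. Sun and J. Sun [5] through singular value decompositions, and a case-by-case description of its B-subdifferential, see Pan and Chen [6]. Later, Pan, Bi and Chen [7] characterized the nonsingularity of the Clarke Jacobian of the FB system without strict complementarity. Their conditions are weaker than those used here, but their result concerns local solutions of optimization problems.

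In this paper we prove the theorem of [3] from one lemma: the mapping $S(a,b)=\sqrt{a^2+b^2}$ is nonexpansive. Nonsingularity of the Clarke Jacobian then reduces to the implication
$$\|\alpha+\beta\|^2\le\|\alpha\|^2+\|\beta\|^2\quad\Longrightarrow\quad\langle\alpha,\beta\rangle\le0,$$
which makes no distinction between smooth and nonsmooth points. Smoothness of the merit function and semismoothness take a few lines each. We assume none of the four results above. We use only the spectral factorization and the textbook rules of nonsmooth calculus listed in Section 2.

The inequality (2.4) behind the lemma is essentially that of [2, Proposition 3.4], and we give a short trace proof of it. Lipschitz continuity of the FB operator is also known [5,8]. The simplification comes from using the exact Lipschitz constant of $S$ in place of formulas for its derivatives. The algorithmic part is a condensed form of the classical argument of De Luca, Facchinei and Kanzow [9], which incorporates ideas of Moré and Sorensen [10] and of Qi and Sun [11].

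Write $a=(a_1;a_2)\in\mathbb R\times\mathbb R^{\nu-1}$. The second-order cone, which is self-dual, and its Jordan product are
$$\mathcal K^\nu=\{a:\ a_1\ge\|a_2\|\},\qquad a\cdot b=(a^Tb;\ a_1b_2+b_1a_2).$$
We put $a^2=a\cdot a$. Every square lies in $\mathcal K^\nu$, and every element of $\mathcal K^\nu$ has a unique square root in $\mathcal K^\nu$. The FB operator is
$$\phi(a,b)=a+b-S(a,b),\qquad S(a,b)=\sqrt{a^2+b^2}.$$

Let $F:\mathbb R^n\to\mathbb R^n$, $h:\mathbb R^n\to\mathbb R^l$ and $g=(g_1;\dots;g_q):\mathbb R^n\to\mathbb R^m$, where $g_i$ takes values in $\mathbb R^{m_i}$. The SOCCVI problem asks for $x\in C$ such that
$$\langle F(x),y-x\rangle\ge0\quad\forall y\in C,\qquad C=\{x:\ h(x)=0,\ -g_i(x)\in\mathcal K^{m_i},\ i=1,\dots,q\}.$$

Throughout, $F$ is $C^1$ and $g,h$ are $C^2$, so that the Lagrangian $L$ of Section 3 is $C^1$. The second derivatives are implicit in [3], whose hypotheses and algorithm involve the Jacobian of $L$. We write $JG$ for the Jacobian of $G$, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

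## 2. Preliminaries

Let $G$ be locally Lipschitz. Its Clarke Jacobian $\partial G(z)$ is the convex hull of all limits of $JG(z^k)$, where $z^k\to z$ through points of differentiability. The mapping $G$ is *semismooth* at $z^*$ if it is directionally differentiable there and
$$\sup_{H\in\partial G(z)}\|G(z)-G(z^*)-H(z-z^*)\|=o(\|z-z^*\|)\quad\text{as }z\to z^*.\tag{2.1}$$
We use three standard rules.

- **(R1)** The sets $\partial G(z)$ are nonempty, and $\partial G$ is locally bounded and has closed graph [12, Proposition 2.6.2].
- **(R2)** The generalized gradient of $\frac12\|G\|^2$ at $z$ is $\{H^TG(z):H\in\partial G(z)\}$. A locally Lipschitz real function is $C^1$ if and only if its generalized gradient is everywhere a singleton, which is then its gradient [12, Theorem 2.6.6; Proposition 2.2.4 and its corollary].
- **(R3)** Euclidean norms and $C^1$ mappings are semismooth, and so are tuples and compositions of semismooth mappings [1, Section 7.4].

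The symmetric matrix $L_w$ defined by $L_wt=w\cdot t$ is positive definite for $w\in\operatorname{int}\mathcal K^\nu$. The square root is continuous on $\mathcal K^\nu$ and, by the inverse function theorem, smooth on its interior. Hence $S$ is continuous, and it is smooth on the open set
$$\Omega=\{u=(a;b):\ a^2+b^2\in\operatorname{int}\mathcal K^\nu\}.$$

For $\nu=1$, $S$ is the Euclidean norm on $\mathbb R^2$. Lemma 2.1 below is then the triangle inequality, and the proof of Proposition 2.1 applies with the origin as the only point outside $\Omega$. So let $\nu\ge2$.

Given $u=(a;b)$, put $s=(a_1;b_1)\in\mathbb R^2$ and let $M$ be the matrix with columns $a_2,b_2$. Then $a^2+b^2=(\|u\|^2;\,2Ms)$, so $w=S(u)$ satisfies
$$\|w\|=\|u\|,\qquad w_1w_2=Ms.\tag{2.2}$$
Choose a unit vector $\xi$ with $Ms=\|Ms\|\xi$, and put $c_\pm=\frac12(1;\pm\xi)$. Then $c_\pm^2=c_\pm$ and $c_+\cdot c_-=0$. The vector $a^2+b^2$ is the combination of $c_+$ and $c_-$ with coefficients $\|u\|^2\pm2\|Ms\|=\|M\pm\xi s^T\|_F^2$. Therefore
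$$S(u)=\rho_+c_++\rho_-c_-,\qquad \rho_\pm=\|M\pm\xi s^T\|_F.\tag{2.3}$$
Closely related estimates of the spectral values appear in [4]. Note that $u\notin\Omega$ exactly when $\rho_-=0$, that is, when the nonzero polynomial $\|u\|^4-4\|Ms\|^2$ vanishes.

**Lemma 2.1.** *For all $u,u'\in\mathbb R^{2\nu}$, we have $\|S(u)-S(u')\|\le\|u-u'\|$.*

**Proof.** Let $u\in\Omega$ and $w=S(u)$. We claim that
$$\|a\cdot t\|^2+\|b\cdot t\|^2\le\|w\cdot t\|^2\qquad\forall t\in\mathbb R^\nu.\tag{2.4}$$
Expanding the product gives
$$\|a\cdot t\|^2=t_1^2\|a\|^2+4t_1a_1a_2^Tt_2+a_1^2\|t_2\|^2+(a_2^Tt_2)^2,$$
and likewise for $b$ and $w$. By (2.2), the first two terms of these expansions cancel in (2.4), and $N=MM^T-w_2w_2^T$ has trace $w_1^2-\|s\|^2$. Thus
$$\|w\cdot t\|^2-\|a\cdot t\|^2-\|b\cdot t\|^2=(\operatorname{tr}N)\|t_2\|^2-t_2^TNt_2 .$$
By (2.3) and the triangle inequality, $2w_1=\rho_++\rho_-\ge2\|s\|$. So $N=M(I-ss^T/w_1^2)M^T$ is positive semidefinite, and its largest eigenvalue is at most its trace. This proves (2.4).

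Differentiating $w^2=a^2+b^2$ gives $L_wJS(u)=[L_a,L_b]$, that is, $JS(u)^T(w\cdot t)=(a\cdot t;\,b\cdot t)$ for all $t$. Since $L_w$ is invertible, (2.4) says that $\|JS(u)\|\le1$.

The complement of $\Omega$ is the zero set of a nonzero polynomial. Hence $\Omega$ is dense, and a segment starting in $\Omega$ has only finitely many points outside $\Omega$. The mean value inequality gives the assertion for $u\in\Omega$, and continuity gives it for all $u$. $\square$

The following known properties [2,4,5] now have short proofs.

**Proposition 2.1.**

(a) *$\phi(a,b)=0$ if and only if $a,b\in\mathcal K^\nu$ and $a\cdot b=0$.*

(b) *The function $\psi=\frac12\|\phi\|^2$ is $C^1$.*

(c) *The mapping $\phi$ is semismooth.*

**Proof.** (a) The equation $a+b=S(a,b)$ means that $a+b\in\mathcal K^\nu$ and $a\cdot b=0$. It remains to show that it forces $a,b\in\mathcal K^\nu$. By Lemma 2.1 and (2.2), $\langle S(u),S(u')\rangle\ge\langle u,u'\rangle$. Taking $u'=(c;0)$ with $c\in\mathcal K^\nu$ gives $\langle a+b,c\rangle\ge\langle a,c\rangle$. So $b\in\mathcal K^\nu$ by self-duality, and $a\in\mathcal K^\nu$ by symmetry.

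(b) By (R2), it suffices to show that $\partial\psi(u)$ is a singleton for each $u\notin\Omega$. There $M=\xi s^T$ by (2.3), so $a$, $b$ and $S(u)$ are all multiples of $c_+$. Since $S(u)=0$ only for $u=0$, we can write $\phi(u)=\kappa S(u)$ with $\kappa\in\mathbb R$. Applying (R2) to $\frac12\|S(u)\|^2=\frac12\|u\|^2$ gives $V^TS(u)=u$ for every $V\in\partial S(u)$. Hence every element of $\partial\psi(u)$ has the form
$$(\phi(u);\phi(u))-V^T\phi(u)=(\phi(u);\phi(u))-\kappa u,$$
which does not depend on $V$.

(c) Near a point with $Ms\ne0$, the vector $\xi=Ms/\|Ms\|$ is a smooth function of $u$, so $S$ is semismooth there by (2.3) and (R3). A nonzero point with $Ms=0$ lies in $\Omega$. This leaves the origin, where $S$ is directionally differentiable because it is positively homogeneous. Euler's identity $Vu=S(u)$ holds for $V=JS(u)$ at points of differentiability, and hence for all $u$ and all $V\in\partial S(u)$. So the remainder in (2.1) at the origin is zero. $\square$

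## 3. Equation reformulation for the KKT conditions

For $z=(x,\mu,\lambda)\in\mathbb R^n\times\mathbb R^l\times\mathbb R^m$, with $\lambda=(\lambda_1;\dots;\lambda_q)$, let
$$L(z)=F(x)+Jh(x)^T\mu+Jg(x)^T\lambda .$$
We call $z$ a Karush–Kuhn–Tucker (KKT) triple if
$$L(z)=0,\qquad h(x)=0,\qquad -g_i(x),\lambda_i\in\mathcal K^{m_i},\qquad g_i(x)\cdot\lambda_i=0\quad(i=1,\dots,q).$$
Define
$$\Phi(z)=\big(L(z);\ -h(x);\ \phi(-g_1(x),\lambda_1);\ \dots;\ \phi(-g_q(x),\lambda_q)\big),\qquad\theta(z)=\tfrac12\|\Phi(z)\|^2 .$$
By Lemma 2.1, Proposition 2.1 and (R3), $\Phi$ is locally Lipschitz and semismooth, its zeros are the KKT triples, and $\theta$ is $C^1$. By (R2),
$$\nabla\theta(z)=H^T\Phi(z)\qquad\forall H\in\partial\Phi(z).\tag{3.1}$$

**Theorem 3.1.** *Let $z=(x,\mu,\lambda)$ be any triple such that*

(a) *the $l+m$ rows of $Jh(x)$ and $Jg(x)$ are linearly independent;*

(b) *$y^TJ_xL(z)y>0$ for every $y\neq0$ with $Jh(x)y=0$.*

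*Then every $H\in\partial\Phi(z)$ is nonsingular.*

**Proof.** Fix $v=(y;\eta;\beta)\in\mathbb R^n\times\mathbb R^l\times\mathbb R^m$ and put $\alpha_i=-Jg_i(x)y$. The block $(Hv)_i$ of $Hv$ that belongs to the $i$th cone satisfies
$$\|\alpha_i+\beta_i-(Hv)_i\|^2\le\|\alpha_i\|^2+\|\beta_i\|^2.\tag{3.2}$$
Indeed, if $\Phi$ is differentiable at $z$ and $H=J\Phi(z)$, the vector on the left is the derivative of $t\mapsto S(-g_i(x+ty),\lambda_i+t\beta_i)$ at $t=0$, so Lemma 2.1 gives (3.2). The inequality is preserved by limits and convex combinations. It therefore holds for every $z$ and every $H\in\partial\Phi(z)$.

Now let $Hv=0$. Then (3.2) gives $\langle\alpha_i,\beta_i\rangle\le0$, and the two smooth blocks of $\Phi$ give
$$J_xL(z)y+Jh(x)^T\eta+Jg(x)^T\beta=0,\qquad Jh(x)y=0 .$$
Multiplying the first equation by $y^T$, we obtain
$$y^TJ_xL(z)y=\sum_{i=1}^q\langle\alpha_i,\beta_i\rangle\le0 .$$
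So $y=0$ by (b), and then $\eta=0$ and $\beta=0$ by (a). $\square$

**Remark 3.1.** Theorem 3.1 of [3] assumes (a), (b) and the strict complementarity condition $-g_i(x)+\lambda_i\in\operatorname{int}\mathcal K^{m_i}$ for all $i$. Outside $\Omega$, the sum $a+b$ is a multiple of a boundary vector of the cone. So that condition makes $\Phi$ continuously differentiable near $z$, and the result of [3] is the case $\partial\Phi(z)=\{J\Phi(z)\}$.

The proof also covers [3, Theorem 3.2], where some FB blocks are replaced by $-g_i(x)$ or $\lambda_i$. For such a block, $Hv=0$ gives $\alpha_i=0$ or $\beta_i=0$, so again $\langle\alpha_i,\beta_i\rangle\le0$.

## 4. A modified Newton method

The method of [3], modelled on [1, Algorithm 9.1.10], is as follows.

**Algorithm 4.1.**

**Data.** A starting point $z^0$ and parameters $\sigma>0$, $p>1$, $\gamma\in(0,1)$.

**Step 1.** Put $k=0$.

**Step 2.** Stop if $\nabla\theta(z^k)=0$.

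**Step 3.** Choose $H^k\in\partial\Phi(z^k)$ and compute a solution $d^k$ of
$$\Phi(z^k)+H^kd=0.\tag{4.1}$$
Take $d^k=-\nabla\theta(z^k)$ instead if there is no solution, or if the computed solution violates
$$\nabla\theta(z^k)^Td^k\le-\sigma\|d^k\|^p.\tag{4.2}$$

**Step 4.** Let $\tau_k$ be the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ such that
$$\theta(z^k+\tau d^k)\le\theta(z^k)+\gamma\tau\nabla\theta(z^k)^Td^k.\tag{4.3}$$

**Step 5.** Put $z^{k+1}=z^k+\tau_kd^k$, increase $k$ by one, and return to Step 2.

By (3.1), every solution $d$ of (4.1) satisfies $\nabla\theta(z^k)^Td=-2\theta(z^k)$. Let $\Delta=\min\{2\theta,\|\nabla\theta\|^2\}$. This function is continuous, and it is positive wherever $\nabla\theta\ne0$. For either choice of direction,
$$\nabla\theta(z^k)^Td^k\le-\Delta(z^k),\qquad
\|d^k\|\le\max\Big\{\|\nabla\theta(z^k)\|,\ \big(\|\nabla\theta(z^k)\|/\sigma\big)^{1/(p-1)}\Big\}.\tag{4.4}$$
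In particular $d^k$ is a descent direction, so Step 4 is well defined.

**Theorem 4.1.** *Let $F$ be $C^1$, let $g,h$ be $C^2$, and let $\{z^k\}$ be an infinite sequence generated by Algorithm 4.1. Let $z^*$ be an accumulation point of $\{z^k\}$.*

(i) *We have $\nabla\theta(z^*)=0$.*

(ii) *If $z^*$ is isolated among the accumulation points, then $z^k\to z^*$.*

(iii) *Suppose that conditions (a) and (b) of Theorem 3.1 hold at $z^*$, that $p>2$ and that $\gamma<1/2$. Then $z^*$ is a KKT triple, $d^k$ solves (4.1) and $\tau_k=1$ for all large $k$, and $z^k\to z^*$ Q-superlinearly.*

**Proof.** (i) The values $\theta(z^k)$ decrease, so $\theta(z^k)\ge\theta(z^*)$ for all $k$. Suppose that $\nabla\theta(z^*)\ne0$. By (4.4), there is a subsequence along which $z^k\to z^*$ and $d^k\to d$, where $\nabla\theta(z^*)^Td\le-\Delta(z^*)<0$. Fix $\tau\in\{1,\frac12,\frac14,\dots\}$ with
$$\theta(z^*+\tau d)<\theta(z^*)+\gamma\tau\nabla\theta(z^*)^Td .$$
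By continuity, this $\tau$ satisfies (4.3) for all large $k$ in the subsequence. For these $k$ we have $\tau_k\ge\tau$, and so
$$\theta(z^*)\le\theta(z^{k+1})\le\theta(z^k)-\gamma\tau\Delta(z^k).$$
Passing to the limit gives $\Delta(z^*)\le0$, a contradiction.

(ii) Take a closed ball about $z^*$ that contains no other accumulation point, and let $\mathcal N$ be the infinite set of indices $k$ for which $z^k$ lies in it. By compactness, $z^k\to z^*$ along $\mathcal N$. By (i) and (4.4), $d^k\to0$ along $\mathcal N$, and so $z^{k+1}\to z^*$ along $\mathcal N$. Thus $k+1\in\mathcal N$ for every large $k\in\mathcal N$. Hence $\mathcal N$ contains all large integers.

(iii) By Theorem 3.1, all elements of $\partial\Phi(z^*)$ are nonsingular. So (i) and (3.1) give $\Phi(z^*)=0$, and $z^*$ is a KKT triple.

By (R1), there is $c>0$ such that, for $z$ near $z^*$, every $H\in\partial\Phi(z)$ is invertible with $\|H^{-1}\|\le c$. For such $z\ne z^*$ and $H$, put $d=-H^{-1}\Phi(z)$. Semismoothness gives, uniformly in $H$,
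$$\|z+d-z^*\|\le c\,\|\Phi(z)-H(z-z^*)\|=o(\|z-z^*\|).\tag{4.5}$$
Hence $\|z-z^*\|\le2\|d\|\le2c\|\Phi(z)\|$ near $z^*$. Since $\Phi$ is locally Lipschitz and $p>2$, it follows that
$$\theta(z+d)=O(\|z+d-z^*\|^2)=o(\theta(z)),\qquad \|d\|^p\le c^p\|\Phi(z)\|^p=o(\theta(z)).$$
As $\gamma<1/2$, there is therefore a ball about $z^*$ on which
$$\sigma\|d\|^p\le2\theta(z),\qquad\theta(z+d)\le(1-2\gamma)\theta(z),\qquad\|z+d-z^*\|\le\tfrac12\|z-z^*\|.$$
Because $\nabla\theta(z)^Td=-2\theta(z)$, the first inequality is the test (4.2), and the second is the test (4.3) with $\tau=1$. So from an iterate in this ball the algorithm takes the full Newton step, and by the third inequality the distance to $z^*$ is at least halved. Some iterate lies in the ball, since $z^*$ is an accumulation point. Hence all later steps are full Newton steps and $z^k\to z^*$. Finally, (4.5) gives $\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$. $\square$

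Theorem 4.1 contains all the assertions of [3, Theorem 4.1]. Under the strict complementarity assumption made there, $\Phi$ is $C^1$ near $z^*$ by Remark 3.1. In that case (4.5) is elementary, and Proposition 2.1(c) and rule (R3) can be omitted.

## 5. An illustrative example

**Example 5.1.** Let $F(x)=Dx$, $h(x)=Ax$ and $g(x)=Bx-r$. Assume that $D$ is positive definite, that the rows of $A$ and $B$ together are linearly independent, and that $r_i\in\mathcal K^{m_i}$ for all $i$. The test problems in [3, Section 5] have this form, with each $r_i$ in the interior of its cone. Conditions (a) and (b) of Theorem 3.1 hold at every triple.

The origin is a KKT triple. It is the only one, because any KKT triple satisfies $x^TDx=-\lambda^Tr\le0$, which gives $x=0$ and then $\mu=0$, $\lambda=0$. By (3.1) and Theorem 3.1, it is also the only stationary point of $\theta$.

Write $\Phi_r$ to show the dependence on $r$. The mapping $\Phi_0$ is continuous and positively homogeneous, and it vanishes only at the origin. So $\|\Phi_0(z)\|\ge\varepsilon\|z\|$ for some $\varepsilon>0$. Lemma 2.1 gives $\|\Phi_r(z)-\Phi_0(z)\|\le2\|r\|$. Hence the sublevel sets of $\theta$ are bounded, and so are the iterates.

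By Theorem 4.1, if $p>2$ and $\gamma<1/2$, then from any starting point the algorithm either stops at the origin or converges to it Q-superlinearly. This includes the case in which some $r_i$ lies on the boundary of its cone, where strict complementarity fails at the solution.

## 6. Conclusions

The convergence theorem of Sun and Zhang follows from the formula (2.3) and the nonexpansiveness of $\sqrt{a^2+b^2}$, together with the classical line search argument. The single inequality (3.2) replaces the description of the B-subdifferential. Because it holds at every point, strict complementarity can be dropped without changing the algorithm. We have kept the linear independence and positive definiteness conditions of [3]. For optimization problems, sharper conditions for nonsingularity at a local solution are given in [7].
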